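\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}

\title{Tomography of Pure Continuous Variable States with\\ Bounded Wigner Negativity Needs No Energy Constraint}
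\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L^1$-norm of the Wigner function controls the cost of estimating the fidelity with a known pure state. We show that it also controls the cost of learning an unknown one. Every pure state of $m$ bosonic modes whose Wigner function has $L^1$-norm at most $t$ can be learned to trace distance $\eps$ from $(2^mt/\eps)^{O(1)}$ copies. The energy of the state is arbitrary, possibly infinite, and does not enter the bound. The measurement is collective, and we make no claim about its computational cost. To our knowledge, tomography bounds with no dependence on the energy were previously available for Gaussian states only. For $t\ge2$ and small $\eps$ we prove a lower bound of order $t^2/\eps^4$. Hence, for a fixed number of modes, the worst case cost of tomography is polynomially related to the negativity. If an energy bound is also given, the lower bound is attained, for a fixed number of modes, up to logarithmic factors. The proof shows that the approximate symmetries of such a state form a lattice of bounded rank, and extracts information about this lattice by rounding commutators to integers.
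\end{abstract}

\tableofcontents

\section{Introduction}

Experiments with bosonic modes now prepare strongly non-Gaussian states, such as cat and grid states, whose quality improves with their energy. One may want to check such a state against a known target, or to identify it with no target in hand. The first task is fidelity estimation and the second is tomography.

Fawzi, Oufkir and Salzmann \cite{FOS26} proved that the fidelity with a pure $m$-mode target $\psi$ can be estimated to accuracy $\eps$, with failure probability $\delta$, from
\begin{equation}\label{eq:FOS}
O\left(4^m\,\frac{\|W_\psi\|_1^2}{\eps^2}\,\log\frac1\delta\right)
\end{equation}
displaced parity measurements. For fixed $m$ they showed that this is optimal in the worst case. Here $\|W_\psi\|_1$ is the $L^1$-norm of the Wigner function, the usual measure of Wigner negativity. They point out that the energy is absent from \eqref{eq:FOS}, and contrast this with tomography. General tomography of continuous variable (CV) states requires an energy constraint, and its cost grows polynomially with the energy and at least like $\eps^{-2m}$, up to logarithms \cite{MMB24}.

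The dependence on the energy has recently been removed for pure Gaussian states \cite{CGYZ26,Rub26}. By Hudson's theorem these are the pure states with $\|W_\psi\|_1=1$, and they form one orbit of a finite-dimensional group. The pure states with $\|W_\psi\|_1\le t$, for a larger constant $t$, have no such parametrisation. They include superpositions of infinitely many coherent states at arbitrary positions, with summable amplitudes. They also include grid states of arbitrary orientation with arbitrarily many, arbitrarily distant peaks (Remark~\ref{rem:grid}). This leads to the question:
\begin{center}
\emph{Is a bound on the Wigner negativity enough to make an unknown pure state learnable?}
\end{center}
We show that it is, at a cost polynomial in that bound.

\subsection{Main results}

A \emph{learner} is a measurement on $N$ copies of an unknown pure state $\psi\in L^2(\R^m)$ whose outcome is a unit vector $\hat\psi$. It has accuracy $\eps$ if the trace distance $(1-|\langle\hat\psi|\psi\rangle|^2)^{1/2}$ is at most $\eps$. Let $N^{\rm tom}_{\eps,\delta}(m,t)$ be the least $N$ for which a single learner has accuracy $\eps$ with probability at least $1-\delta$, for every pure $\psi$ with $\|W_\psi\|_1\le t$. It is not obvious that this number is finite.

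\bigskip
\noindent\textbf{Tomography without an energy constraint:}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $m\ge1$, $t\ge1$ and $0<\eps,\delta\le1/2$,
\begin{equation}
N^{\rm tom}_{\eps,\delta}(m,t)\le\left(\frac{2^mt}{\eps}\right)^{C}\log\frac1\delta .
\end{equation}
The bound $t$ need not be known. There is a sequential learner which, for every pure $\psi$ with $W_\psi\in L^1$, with probability at least $1-\delta$ stops after at most $(2^m\|W_\psi\|_1/\eps)^C\log(1/\delta)$ copies and has accuracy $\eps$.
\end{theorem}

The learner receives only copies of $\psi$. It is given no initial approximation and no copies of the complex conjugate state.

\bigskip
\noindent\textbf{Dependence on the negativity:}
A polynomial dependence on $t$ is necessary. If logarithms of the energy are allowed, the exponents can be determined.

\begin{theorem}\label{thm:rate}
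\begin{enumerate}[(a)]
\item There are absolute constants $c,\eps_0>0$ such that $N^{\rm tom}_{\eps,1/3}(m,t)\ge c\,t^2/\eps^4$ for all $m\ge1$, $t\ge2$ and $\eps\le\eps_0$. This holds even for states of mean photon number at most $t^2$.
\item Let $t,E\ge1$ and $0<\eps,\delta\le1/2$. Pure states with $\|W_\psi\|_1\le t$ and mean photon number at most $E$ can be learned with accuracy $\eps$ and failure probability $\delta$ from
\[
O\left(\frac{4^mt^2}{\eps^4}\,m^2\log^2\frac{2^mtE}{\eps}+\frac1{\eps^2}\log\frac1\delta\right)
\]
copies.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} has three limitations. First, it concerns copies only: the measurement is collective, we do not bound its running time, and the exponent $C$ is large. Second, the bound is exponential in $m$, as \eqref{eq:FOS} is, and we do not know whether this is necessary. Third, purity cannot be dropped. Mixtures of distant coherent states have $\|W\|_1=1$ and encode probability distributions on arbitrarily large alphabets.

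\bigskip
\noindent\textbf{Idea of the proof:}
Any known state $w$ can replace the vacuum in heterodyne detection. We define a distance $\Delta(\psi,w)$ and show that, when $\log\Delta(\psi,w)$ is polynomially bounded, this measurement reduces tomography to a finite selection problem. The difficulty is to find such a $w$. The class contains infinitely many well-separated states within a fixed distance of $\psi$, so a union bound over candidates diverges.

We attach to each candidate a test on polynomially many copies, in such a way that the acceptance probabilities of \emph{all} the tests have a bounded sum. Two geometric facts make this possible. A few random displacements that nearly fix a state determine it up to a controlled distance $\Delta$, whatever their size. Moreover, the symmetries that a state shares with all its neighbours change only a bounded number of times as the neighbourhood grows. Once the sum is bounded, random hashing and quantum threshold search find a good candidate.

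\subsection{Related work}

Tomography of general CV states under energy constraints is studied in \cite{MMB24}, and under exponential moment constraints in \cite{UQC26}. For Gaussian states, \cite{BMEM25} reduced the dependence on the energy to $\log\log E$; see also \cite{CMF26}, and \cite{ACC26} for the agnostic setting. Chen, Gong, Ye and Zhang \cite{CGYZ26} showed that this term is unavoidable with Gaussian measurements, and removed it for pure one-mode Gaussian states by non-Gaussian measurements. Rubin \cite{Rub26} obtained the energy-independent rate $\Theta(m^2/\eps^2)$ for pure $m$-mode Gaussian states. These last two results are the closest to ours. They cover the case $t=1$, where their bounds are much better than Theorem~\ref{thm:main}.

For qubits, additive combinatorics has been used to test and learn states that are correlated with stabiliser states \cite{AD24,AD25}. The phase space is then finite, so the problem of unbounded scales does not arise.

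We use several known ideas. Inequality \eqref{eq:conv} is a form of the convolution inequality of time-frequency analysis \cite[Lemma 11.3.3]{Gro01}. Identity \eqref{eq:diff} is an analogue of Bell difference sampling \cite{GNW21}. The covering argument and the triangle inequality for sumsets are due to Ruzsa \cite{TV06}. The passage from polynomial growth to large Bohr sets follows proofs of Freiman's theorem \cite{GR07,San09}. Lemma~\ref{lem:marks} uses sample compression \cite{LW86}. Proposition~\ref{prop:refine} and Theorem~\ref{thm:rate}(b) use Maurey's empirical method. The main new steps are Propositions~\ref{prop:geometry} and~\ref{prop:localise}.

\subsection{Outline of the article}
\begin{itemize}
\item[-] Section~\ref{sec:prelim} fixes conventions and recalls two results on quantum measurements.
\item[-] Section~\ref{sec:reference} shows how to learn $\psi$ from a reference state at bounded distance.
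\item[-] Section~\ref{sec:geometry} proves the two geometric facts.
\item[-] Section~\ref{sec:main} finds a reference state and proves Theorem~\ref{thm:main}.
\item[-] Section~\ref{sec:rate} proves Theorem~\ref{thm:rate}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are to base $2$. For $x\ge2$, $\poly(x)$ denotes a quantity bounded by $x^C$ with $C$ an absolute constant. In particular $C$ never depends on $m$. For $\theta\in\R$, $\lfloor\theta\rceil$ is a nearest integer and $\|\theta\|_\T=|\theta-\lfloor\theta\rceil|$.

We write $\vol$ for Lebesgue measure. For a set $X$, $jX$ is the $j$-fold sumset $X+\dots+X$. For $\sigma$-compact sets we have Ruzsa's triangle inequality
\begin{equation}\label{eq:ruzsa}
\vol(X-Z)\vol(Y)\le\vol(X-Y)\vol(Y-Z),
\end{equation}
because $\mathbf 1_{X-Y}*\mathbf 1_{Y-Z}\ge\vol(Y)$ on $X-Z$.

\subsection{Wigner and characteristic functions}

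For $\alpha\in\C^m$ let $\Pi_\alpha$ be the parity operator displaced to $\alpha$. With the conventions of \cite{FOS26}, and for $W_\psi\in L^1$,
\begin{equation}\label{eq:wigner}
W_\psi(\alpha)=(2/\pi)^m\langle\psi|\Pi_\alpha|\psi\rangle,\qquad \kb\psi=2^m\int W_\psi(\alpha)\,\Pi_\alpha\,d\alpha .
\end{equation}

For $a\in V=\R^{2m}\cong\C^m$ let $D(a)$ be the displacement by $\sqrt\pi\,a$. Then $D(a)D(b)=e^{\pi i[a,b]}D(a+b)$, where $[\cdot,\cdot]$ is the standard symplectic form. The Fourier transform $\hat g(b)=\int g(a)e^{2\pi i[a,b]}da$ is unitary, and Moyal's identity reads
\begin{equation}\label{eq:moyal}
\int\langle u|D(a)|v\rangle\,\overline{\langle u'|D(a)|v'\rangle}\,da=\langle u|u'\rangle\langle v'|v\rangle .
\end{equation}
Put
\[
\chi_\psi(a)=\langle\psi|D(a)|\psi\rangle,\qquad f_\psi=|\chi_\psi|,\qquad p_\psi=|\chi_\psi|^2 .
\]
The function $f_\psi$ is even, continuous, at most $1$, and vanishes at infinity. By \eqref{eq:moyal}, $p_\psi$ is a probability density. The map $g\mapsto\int g(a)D(a)da$ is an isometry from $L^2$ to the Hilbert--Schmidt operators, and $\kb\psi=\int\overline{\chi_\psi(a)}D(a)da$.

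Up to a phase, $\Pi_\alpha D(a)$ equals $\Pi_{\alpha-\sqrt\pi a/2}$. Inserting \eqref{eq:wigner} into $\chi_\psi(a)=\langle\psi|\,\kb\psi\,D(a)|\psi\rangle$ therefore gives $f_\psi(a)\le\pi^m\int|W_\psi(\alpha)W_\psi(\alpha-\sqrt\pi a/2)|d\alpha$. Integrating over $a$,
\begin{equation}\label{eq:chiW}
\|\chi_\psi\|_1\le4^m\|W_\psi\|_1^2 .
\end{equation}
We fix $K\ge2$ and work with the class $\cC_K$ of unit vectors with $\|\chi_\psi\|_1\le K$.

For a unit vector $w$, the operators $D(y)\kb wD(y)^*dy$ form a POVM, which we call \emph{heterodyne detection with reference $w$}. On $\psi$ its outcome has density $Q(y)=|\langle\psi|D(y)|w\rangle|^2$. Since $D(b)^*D(y)D(b)=e^{2\pi i[y,b]}D(y)$, identity \eqref{eq:moyal} gives $\hat Q=\overline{\chi_\psi}\chi_w$. The case $w=\psi$ shows that $\hat p_\psi=p_\psi$. Hence the difference of two independent outcomes has density
\begin{equation}\label{eq:diff}
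\nu=p_\psi*p_w .
\end{equation}
We call it a \emph{difference sample}. It costs two copies of $\psi$.

\begin{remark}[Grid states]\label{rem:grid}
Let $\psi\propto\sum_{k\in\Z}e^{-k^2/L^2}\ket{k\beta}$ be a superposition of one-mode coherent states, with $L,\beta\ge1$. In its Wigner function, group the terms $|k\beta\rangle\langle l\beta|$ according to $j=k+l$. Each group is the product of $e^{-j^2/2L^2}$, a normalised Gaussian, and a $2\pi$-periodic function of $2\beta\,\mathrm{Im}\,\alpha$. By Poisson summation the last factor has mean modulus at most $1$. The unnormalised vector has squared norm at least a constant times $L$. So $\|W_\psi\|_1=O(1)$ uniformly in $L$ and $\beta$, and this remains true after any Gaussian unitary.
\end{remark}

\subsection{Sequential measurements and threshold search}

We use the following two results.

\smallskip\noindent\emph{Quantum union bound} \cite{Gao15,KMW19}. Suppose finitely many two-outcome projective measurements are performed in sequence, and that the $i$-th alone would give its prescribed outcome with probability $1-x_i$. Then all give their prescribed outcomes with probability at least $1-4\sum_ix_i$. General two-outcome measurements are covered by dilating each with its own ancilla.

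\smallskip\noindent\emph{Threshold search} \cite[Theorem 1.1]{BO21}. Suppose we are given $L$ two-outcome measurements on a finite-dimensional space, one of which accepts an unknown state with probability above $0.7$. Then $O(\log^2(2L))$ copies suffice to find, with probability $0.999$, one that accepts with probability above $0.6$. The bound does not depend on the dimension.

\begin{lemma}[Selection]\label{lem:select}
Suppose we are given $L$ procedures, each of which measures $N_0\ge0$ copies of $\psi$ and returns a unit vector or fails. Suppose one of them returns, with probability at least $0.8$, a vector of fidelity at least $1-\eps^2/1000$ with $\psi$. Then $O((N_0+\eps^{-2})\log^2(2L))$ copies suffice to learn $\psi$ with accuracy $\eps$ and probability $0.99$.
\end{lemma}

\begin{proof}
Follow each procedure by a check: project $\lceil20/\eps^2\rceil$ further copies onto its output, and accept if all of them pass. The good procedure is accepted with probability above $0.75$. An output at trace distance more than $\eps$ is accepted with probability at most $e^{-20}$. Threshold search finds a procedure that is accepted with probability at least $1/2$. Run it $20$ times and return the first accepted output.

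It remains to reduce to finite dimension. Let $N$ be the number of copies used by the search. First measure the total photon number of $C'N$ other copies, and let $\Gamma$ project onto photon numbers up to the largest result. By exchangeability, $\E\|(1-\Gamma)\psi\|^2\le1/(C'N)$. For a large constant $C'$, with probability $0.999$ the state $\psi^{\otimes N}$ is within trace distance $10^{-3}$ of $(\Gamma\psi/\|\Gamma\psi\|)^{\otimes N}$. We run the search with the measurements compressed by $\Gamma$.
\end{proof}

\section{Tomography with a reference state}\label{sec:reference}

All states in this section belong to $\cC_K$. Let $\gamma_0=10^{-3}$. For $0<\gamma\le\gamma_0$ define
\[
A^\gamma_\psi=\{a:f_\psi(a)>\gamma/K\},\qquad R_\gamma=\lceil2(K^2/\gamma)^4\rceil,\qquad S_\psi=\{b:p_\psi(b)>0.99\}.
\]
We write $A_\psi$ and $R$ when $\gamma=\gamma_0$. Note that $R>10^{12}$. The set $A_\psi^\gamma$ is a bounded, open, symmetric neighbourhood of $0$. The set $S_\psi$ consists of the displacements that nearly fix $\psi$. It satisfies $S_\psi\subseteq A_\psi$ and $\vol(S_\psi)\le2$. Our distance is
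\[
\Delta(\psi,w)=\vol(A_\psi+A_w).
\]

\begin{proposition}[Learning from a nearby reference]\label{prop:refine}
Given $w\in\cC_K$ and an integer $k\ge1$, every $\psi\in\cC_K$ with $\Delta(\psi,w)\le2^k$ can be learned with accuracy $\eps$ and probability $0.95$ from $\poly(kK/\eps)$ copies.
\end{proposition}

We first prove three lemmas, which are also used later.

\subsection{Sumsets and difference samples}

\begin{lemma}[Polynomial growth]\label{lem:growth}
The set $A=A^\gamma_\psi$ satisfies $\vol(A)\ge\int_Ap_\psi\ge1-\gamma$ and $\vol(4A)\le R_\gamma/2$. For $j\ge1$, the set $jA$ is covered by $j^{R_\gamma}$ translates of $2A$. In particular, $\vol(jA)\le R_\gamma\,j^{R_\gamma}$.
\end{lemma}

\begin{proof}
Outside $A$ we have $p_\psi\le(\gamma/K)f_\psi$, which gives the first claim. Next write
\[
\chi_\psi(a_1)\cdots\chi_\psi(a_j)=\langle\psi|D(a_1)\,\kb\psi\,D(a_2)\cdots\kb\psi\,D(a_j)|\psi\rangle
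\]
and expand the $j-1$ projectors in displacement operators. This yields
\begin{equation}\label{eq:conv}
f_\psi(a_1)\cdots f_\psi(a_j)\le f_\psi^{*j}(a_1+\dots+a_j).
\end{equation}
Since $\int f_\psi^{*j}\le K^j$, we get $\vol(jA)\le(K^2/\gamma)^j$.

Let $X\subseteq3A$ be maximal such that the sets $x+A$, $x\in X$, are disjoint. Then $|X|\le\vol(4A)/\vol(A)\le R_\gamma$ and $3A\subseteq X+2A$. By induction $jA\subseteq(j-2)X+2A$ for $j\ge3$, and $|(j-2)X|\le j^{|X|}$.
\end{proof}

\begin{lemma}[Properties of the distance]\label{lem:distance}
For $\psi,\varphi,w\in\cC_K$ and $j\ge1$:
\begin{enumerate}[(a)]
\item $\Delta(\psi,w)\le2\Delta(\psi,\varphi)\Delta(\varphi,w)$;
\item $\vol\big(j(A^\gamma_\psi+A^\gamma_w)\big)\le4R_\gamma^2\,j^{2R_\gamma}\Delta(\psi,w)$;
\item $\|p_\psi*p_w\|_\infty\le R/\Delta(\psi,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{eq:ruzsa}. Two applications of \eqref{eq:ruzsa} give
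\[
\vol(2A^\gamma_\psi+2A^\gamma_w)\le\frac{\vol(3A^\gamma_\psi)\,\Delta(\psi,w)\,\vol(3A^\gamma_w)}{\vol(A_\psi)\vol(A_w)},
\]
so (b) follows from Lemma~\ref{lem:growth}.

For (c) let $g=f_\psi*f_w\ge p_\psi*p_w$. By \eqref{eq:conv}, $f_\psi(x)\le(K/\gamma_0)(f_\psi*f_\psi)(x+a)$ for all $x\in V$ and $a\in A_\psi$, and likewise for $w$. Thus $g(x)\le(K/\gamma_0)^2(g*g)(x+z)$ for every $z\in A_\psi+A_w$. Integrating over $z$ gives $g(x)\Delta(\psi,w)\le K^6/\gamma_0^2\le R$.
\end{proof}

Fix a reference $w$ and \emph{parameters} $(\gamma,k)$, with $k\ge1$ an integer. Put
\[
r=2R_\gamma+1,\qquad M=2^k(4r)^{2r},\qquad s=\lceil r/\gamma\rceil .
\]
Call $r$ points $z_1,\dots,z_r$ \emph{related} if $\sum_iq_iz_i\in2A_w$ for some integers $|q_i|\le M$, not all zero. The \emph{region} of $s$ points $z_1,\dots,z_s$ is
\[
U=\Big\{x\in V:\ qx\in\sum_{i=1}^sq_iz_i+2A_w\ \text{ for some integers }1\le q\le M,\ |q_i|\le M\Big\}.
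\]
The numbers $r$ and $s$ do not depend on $k$. This is what will keep the energy out of the number of copies.

\begin{lemma}[Regions]\label{lem:region}
\begin{enumerate}[(a)]
\item For any $z_1,\dots,z_s$, the sets $U$, $U-U$ and $U+A^\gamma_w$ have volume at most $2^{k\poly(K/\gamma)}$.
\end{enumerate}
Suppose now that $\Delta(\psi,w)\le2^k$, and let $U$ be the region of $s$ independent difference samples.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item The set $\Sigma=A^\gamma_\psi+A^\gamma_w$ has $\nu(\Sigma)\ge1-2\gamma$, and any $r$ points of $\Sigma$ are related.
\item $\E\,\nu(U)\ge1-3\gamma$.
\item With probability at least $0.97$ we have $S_\psi\subseteq U-U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each of the three sets is covered by at most $M^2(2M+1)^{2s}$ sets of the form $\{x:qx\in z+4MA^\gamma_w\}$ with $q\ge1$. Apply Lemma~\ref{lem:growth}.

(b) The first claim follows from \eqref{eq:diff}. For $z_1,\dots,z_r\in\Sigma$, the $M^r$ sets $\sum_iq_iz_i+A_w$ with $1\le q_i\le M$ each have volume at least $1/2$. They lie in $(rM+1)\Sigma$, which by Lemma~\ref{lem:distance}(b) has volume at most $4R_\gamma^2(2rM)^{r-1}2^k<M^r/2$. So two of them meet.

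(c) Take $s+1$ samples. Call one exceptional if it lies in $\Sigma$ but not in the region of the other $s$. There are fewer than $r$ exceptional samples. Indeed, any $r$ of them would be related, and one with a non-zero coefficient would lie in the region of the others. By exchangeability, $\E\,\nu(V\setminus U)\le2\gamma+r/(s+1)\le3\gamma$.

(d) By Markov's inequality, $\nu(U)\ge0.9$ with probability at least $0.97$. Let $b\in S_\psi$. By \eqref{eq:moyal}, the functions $\langle\psi|D(\cdot)|\psi\rangle$ and $\langle\psi|D(\cdot)D(b)|\psi\rangle$ are unit vectors of $L^2$ whose inner product has modulus $f_\psi(b)$. Hence $p_\psi$ and $p_\psi(\cdot+b)$ have total variation distance at most $\sqrt{1-p_\psi(b)}\le0.1$. The same holds for $\nu$ and its translate. So $\nu(U+b)\ge0.8$, and $U+b$ meets $U$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:refine}}

The proof finds a finite-dimensional subspace that nearly contains $\psi$, and then a short list of vectors in it.

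\begin{proof}
Let $\xi=10^{-5}\eps^2$ and $\gamma=10^{-6}\xi^2$. Build a region $U$ with parameters $(\gamma,k)$, and obtain one further heterodyne outcome $y_0$. Note that $\E_{y_0}Q(y_0+U)=\nu(U)$. By Lemma~\ref{lem:region}(c) and Markov's inequality, with probability at least $0.98$,
\[
\nu(U)\ge1-300\gamma,\qquad Q(y_0+U)\ge1-3\cdot10^4\gamma .
\]

The operator $G=\int_{y_0+U}D(y)\kb wD(y)^*dy$ satisfies $0\le G\le1$, $\Tr G=\vol(U)$ and $\langle\psi|G|\psi\rangle=Q(y_0+U)$. Its spectral projector $\Gamma$ for $[1/2,1]$ therefore has rank at most $2\vol(U)$, and $\|(1-\Gamma)\psi\|\le\xi$.

Let $U'=U+A^\gamma_w$. By \eqref{eq:diff}, $\int_{U'}p_\psi\ge1-301\gamma\ge1-\xi^2$. Consequently
\[
X=\int_{U'}\overline{\chi_\psi(a)}\,\Gamma D(a)\Gamma\,da\qquad\text{satisfies}\qquad\big\|X-\kb\psi\big\|\le3\xi
\]
in operator norm. Put $K'=\int_{U'}f_\psi\in[1/2,K]$. Then $X$ is the mean of $c(a)\Gamma D(a)\Gamma$, where $|c(a)|=K'$ and $a$ has density $f_\psi\mathbf 1_{U'}/K'\le2$. By the matrix Hoeffding inequality \cite{Tro12}, the average of
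\[
J=O\big(K^2\xi^{-2}\log(2+\vol(U))\big)
\]
independent terms is within $\xi$ of $X$ with probability at least $1/2$.

A \emph{uniformly} random tuple in $(U')^J$ thus has this property with probability at least $\frac12(2\vol(U'))^{-J}$. Draw $\lceil10(2\vol(U'))^J\rceil$ uniform tuples. For each of them form all matrices $J^{-1}\sum_ic_i\Gamma D(a_i)\Gamma$ with the $c_i$ in a $\xi$-net of the complex disc of radius $K$. This uses no copies of $\psi$.

With probability at least $0.99$, one of these matrices is within $5\xi$ of $\kb\psi$. A top left singular vector $u$ of that matrix satisfies $|\langle u|\psi\rangle|\ge1-10\xi$, so its fidelity is at least $1-\eps^2/1000$. By Lemma~\ref{lem:region}(a) there are $2^{\poly(kK/\eps)}$ matrices. Apply Lemma~\ref{lem:select}, with $N_0=0$, to their top left singular vectors.
\end{proof}

\section{The geometry of states with bounded $L^1$-norm}\label{sec:geometry}

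We associate to each state a set of \emph{marks}. These are tuples of phase space points which locate the state in the distance $\Delta$. We also associate to it a short list of \emph{cores}. These are sets that contain many marks and lie in a small set determined by any nearby state.

\begin{proposition}\label{prop:geometry}
There are integers $n<P=\poly(K)$ with the following properties. Each $\varphi\in\cC_K$ has Borel sets $\cM_k(\varphi)\subseteq V^n$ of marks of order $k=1,2,\dots$. It also has at most $P$ cores, which are pairs $(Z,k)$ of a set $Z\subseteq V$ and an integer $k\ge1$. They satisfy:
\begin{enumerate}[(i)]
\item If $\cM_k(\varphi)$ meets $\cM_k(\varphi')$, then $\Delta(\varphi,\varphi')\le2^{Pk}$.
\item $\vol(\cM_P(\varphi)\cap S_\varphi^n)\ge2^{-P^2}$, and $\vol(\cM_k(\varphi)\cap Z^n)\ge2^{-Pk}$ for each core $(Z,k)$ of $\varphi$.
\item For each $\psi\in\cC_K$ and integer $\ell\ge1$ there is a set $T_\ell(\psi)\subseteq V$ of volume at most $2^{P\ell}$, such that every $\varphi\in\cC_K$ with $\Delta(\psi,\varphi)\le2^\ell$ has a core $(Z,k)$ with $k\le P\ell$ and $Z\subseteq T_\ell(\psi)$.
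\end{enumerate}
\end{proposition}

In the proof we use the constants
\[
d=R^2,\qquad n=d^2,\qquad\eta=R^{-10},\qquad\kappa=(2d)^d .
\]
We fix $\varphi\in\cC_K$ and write $A=A_\varphi$.

\subsection{A lattice of approximate symmetries}

For $\theta>0$ define the Bohr set
\[
B_\theta=\Big\{b\in V:\ \sup_{a\in A}\|[a,b]\|_\T<\theta\Big\}.
\]
It is open and symmetric, and $B_\theta+B_{\theta'}\subseteq B_{\theta+\theta'}$. For $b\in B_{0.01}$ we have
\[
p_\varphi(b)=\hat p_\varphi(b)\ge(1-\gamma_0)\cos(\pi/50)-\gamma_0>0.99 .
\]
Therefore
\begin{equation}\label{eq:bohrupper}
B_{0.01}\subseteq S_\varphi\subseteq A,\qquad\vol(B_{0.01})\le2 .
\end{equation}

\begin{lemma}\label{lem:bohr}
For $0<\theta\le0.01$ we have $\vol(B_\theta)\ge(\theta/R)^{7R}$.
\end{lemma}

\begin{proof}
Let $J=\lceil(R/\theta)^3\rceil$. Since $(1+\theta)^J/2>R(J+1)^R$, Lemma~\ref{lem:growth} gives a $j\le J$ with $\vol((j+1)A)\le(1+\theta)\vol(jA)$. Let $u$ be the uniform density on $jA$. For $a\in A$ we have $\|u(\cdot-a)-u\|_1\le2\theta$, and hence
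\[
4\|[a,b]\|_\T\,|\hat u(b)|\le|1-e^{2\pi i[a,b]}|\,|\hat u(b)|\le2\theta .
\]
So $B_\theta$ contains $\{|\hat u|>1/2\}$.

By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
\int|\hat u|^{2J}=\|u^{*J}\|_2^2\ge\frac1{\vol(J^2A)}\ge\frac1{RJ^{2R}} .
\]
The set $\{|\hat u|\le1/2\}$ contributes at most $4^{1-J}\|u\|_2^2\le8\cdot4^{-J}$, which is less than half of the right-hand side. As $|\hat u|\le1$, we obtain $\vol(B_\theta)\ge1/(2RJ^{2R})\ge(\theta/R)^{7R}$.
\end{proof}

We now record the integers that the definition of $B_\theta$ discards. Let $\Lambda$ be the group of bounded functions $A\to\Z$ that vanish near $0$, and let $\Lambda_\R$ be its real span. On $V\times\Lambda_\R$ put
\[
\|(b,\lambda)\|=\sup_{a\in A}\big|[a,b]-\lambda(a)\big| .
\]
This is a norm: if it vanishes, the points $a$ near $0$ force $b=0$, and then $\lambda=0$.

Let $\cG=V\times\Lambda$, let $\cG_\theta$ be the set of its elements of norm less than $\theta$, and let $\pi$ be the projection onto $V$. For $\theta\le1/2$, the map $\pi$ is a bijection from $\cG_\theta$ to $B_\theta$. Its inverse is the \emph{lift}
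\[
b\longmapsto\tilde b=\big(b,\lfloor[\cdot,b]\rceil\big).
\]

\begin{lemma}[Bounded rank]\label{lem:rank}
The span $F_*$ of $\cG_\eta$ has dimension less than $d$.
\end{lemma}

\begin{proof}
Suppose $e_1,\dots,e_d\in\cG_\eta$ are linearly independent. By comparing volumes, the ball of radius $4d\eta$ in their span contains $2^d$ points at mutual distance at least $2d\eta$. Round each of them to an integer combination of the $e_i$, which moves it by at most $d\eta/2$. The translates of $\cG_\eta$ by the resulting points are disjoint subsets of $\cG_{5d\eta}$. Projecting to $V$, and using \eqref{eq:bohrupper} and Lemma~\ref{lem:bohr}, we get $2^{R^2}R^{-77R}\le2$. This is false.
\end{proof}

From now on we replace $\cG$ and $\cG_\theta$ by their intersections with $F_*$. The space $F_*$ contains $V=V\times\{0\}$, since all small $b$ have lift $(b,0)$. Non-zero elements of $\Lambda$ have norm at least $1$, so $\cG$ is now the product of $V$ with a lattice. Let $\mu$ be the product of Lebesgue measure and counting measure on $\cG$. Lifting subsets of $B_\eta$ preserves their measure, and $\mu(\cG_{0.01})\le2$.

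We need one estimate from the geometry of numbers. Let $F\supseteq V$ be a subspace spanned by elements of $\cG$, and let $\Vol$ be Lebesgue measure on $F$, normalised so that $\cG\cap F$ has covolume $1$. Let $\cG'\supseteq V$ be a subgroup of index $q$ in $\cG\cap F$, and let $C\subseteq F$ be a bounded symmetric convex set such that $\cG'\cap C$ spans $F$. Then
\begin{equation}\label{eq:gon}
\frac{\Vol(C)}{\kappa q}\le\mu(\cG'\cap C)\le\frac{\kappa\Vol(C)}{q}.
\end{equation}
To see this, note that for $h>0$ the mean of $\mu(\cG'\cap(x+hC))$ over $x\in F/\cG'$ is $h^{\dim F}\Vol(C)/q$, where $hC$ is the dilate. For the lower bound take $h=1/2$, choose $x$ attaining at least the mean, and subtract a point of the intersection. For the upper bound, round in a basis taken from $\cG'\cap C$. This shows that every set $x+(1+d/2)C$ contains a translate of $C$ by an element of $\cG'$.

\subsection{Marks}

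Call $\bb=(b_1,\dots,b_n)\in V^n$ \emph{admissible} if $\|[b_i,b_j]\|_\T\le\eta$ for all $i,j$. Then $N_{ij}=\lfloor[b_i,b_j]\rceil$ is an antisymmetric integer matrix. Define
\begin{equation}\label{eq:hull}
H(\bb)=\Big\{\sum_ic_ib_i:\ c\in[-1,1]^n,\ Nc\in N\Z^n\Big\}.
\end{equation}
This compact set depends on $\bb$ alone, and not on any state. We let $\cM_k(\varphi)$ be the set of admissible $\bb$ with
\[
\vol(H(\bb)\cap A_\varphi)\ge v_k:=2^{-3k}/(8\kappa^6).
\]

\begin{lemma}\label{lem:share}
If $\bb\in\cM_k(\varphi)\cap\cM_k(\varphi')$, then $\Delta(\varphi,\varphi')\le4R^2v_k^{-3}$.
\end{lemma}

\begin{proof}
If $Nc=Nl$ and $Nc'=Nl'$ with $l,l'\in\Z^n$, antisymmetry gives $c^{\sf T}Nc'=l^{\sf T}Nl'\in\Z$. Hence $\|[x,x']\|_\T\le n^2\eta=R^{-2}$ for all $x,x'\in H(\bb)$.

Let $Y=H(\bb)\cap A_\varphi$ and $Y'=H(\bb)\cap A_{\varphi'}$. The Fourier transform of the uniform density on $Y$ has modulus at least $1/2$ on $Y-Y'$. By Plancherel's theorem, $\vol(Y-Y')\le4/v_k$. Now \eqref{eq:ruzsa} gives
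\[
\Delta(\varphi,\varphi')\le\frac{\vol(A_\varphi-Y)\vol(Y-Y')\vol(Y'-A_{\varphi'})}{\vol(Y)\vol(Y')}\le4R^2v_k^{-3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:marks}
Let $Y\subseteq B_\eta$ be a Borel set of volume $v\ge2^{-k}$. A uniformly random $\bb\in Y^n$ lies in $\cM_k(\varphi)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
The tuple is admissible because $B_\eta\subseteq A$. For $I\subseteq\{1,\dots,n\}$ with $|I|\le d$, put
\[
C_I=\Big\{\sum_{i\in I}c_i\tilde b_i:\ |c_i|\le1\Big\},\qquad F_I=\operatorname{span}C_I .
\]
Call $I$ \emph{enclosing} if $C_I$ contains all $n$ lifts. An enclosing set exists: among the lifts choose a basis of their span of maximal volume, and apply Cramer's rule. We show that, with probability at least $1/2$, every enclosing set has two further properties. For this fix $I$ and condition on the $b_i$ with $i\in I$.

The first property is $\mu(\cG\cap C_I)\ge v/2$. If it fails, each other lift lies in $C_I$ with probability at most $1/2$. So $I$ is enclosing with probability at most $2^{d-n}$.

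Suppose the first property holds. Then $F_I\supseteq V$, since $\cG\cap F_I$ has positive measure. As $\cG\cap C_I\subseteq\cG_{0.01}$, estimate \eqref{eq:gon} gives
\[
v/(2\kappa)\le\Vol(C_I)\le2\kappa .
\]
Put $q_0=2\kappa^2/v\ge2$. The second property is that the group $\cG'$ generated by $V$ and all the lifts has index at most $q_0^2$ in $\cG\cap F_I$. Consider a fixed subgroup of index $q>q_0^2$ that contains $V$ and the $\tilde b_i$, $i\in I$. By \eqref{eq:gon}, each other lift lies in its intersection with $C_I$ with probability at most $q_0/q\le q^{-1/2}$. A lattice of rank at most $d$ has at most $q^d$ subgroups of index $q$. So the probability that $I$ is enclosing and the second property fails is at most
\[
\sum_{q\ge5}q^{d-(n-d)/2}\le2^{3d+2-n}.
\]
There are at most $(n+1)^d$ sets $I$, and $(n+1)^d(2^{d-n}+2^{3d+2-n})<1/2$.

Now let $I$ be enclosing with both properties. By \eqref{eq:gon},
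\[
\mu(\cG'\cap C_I)\ge\frac{v}{2\kappa^2q_0^2}=\frac{v^3}{8\kappa^6}\ge v_k .
\]
By \eqref{eq:bohrupper}, $\pi$ maps $\cG'\cap C_I$ injectively into $A$. It remains to show that the image lies in $H(\bb)$. Write $\tilde b_i=(b_i,\lambda_i)$. If $\sum_ic_i\tilde b_i\in\cG'$, then $\sum_ic_i\lambda_i=\sum_il_i\lambda_i$ for some $l\in\Z^n$. Evaluate this identity at the points $b_j\in A$. Since $\lambda_i(b_j)=N_{ji}$, we obtain $Nc=Nl$.
\end{proof}

\subsection{Cores}

For $\psi\in\cC_K$ let $Y_\psi=B_\eta\cap2A_\psi$, where the Bohr set is still that of $\varphi$. Let $\tilde Y_\psi$ be its lift, and let $F_\psi\supseteq V$ be the span of $\tilde Y_\psi$.

The function $x\mapsto\vol(B_{\eta/2}\cap(x+A_\psi))$ is supported in $A+A_\psi$, and its integral is $\vol(B_{\eta/2})\vol(A_\psi)$. Choose an $x$ at which it is at least its mean over $A+A_\psi$, and subtract a point of the intersection. This gives
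\begin{equation}\label{eq:Ypsi}
\vol(Y_\psi)\ge\frac{\beta}{\Delta(\psi,\varphi)},\qquad\beta:=\frac12\left(\frac{\eta}{2R}\right)^{7R}.
\end{equation}
For integers $\ell\ge1$ define
\[
F^{(\ell)}=F_*\cap\bigcap_{\psi:\ \Delta(\psi,\varphi)\le2^\ell}F_\psi,\qquad Z_\ell=\pi\big(\cG_\eta\cap F^{(\ell)}\big).
\]
The subspaces $F^{(\ell)}$ decrease with $\ell$. By Lemma~\ref{lem:rank} there are therefore at most $d$ distinct sets $Z_\ell$.

\begin{lemma}\label{lem:cores}
We have $\vol(Z_\ell)\ge(\beta2^{-\ell-1})^{d+1}$. Moreover, there is an integer $M_\ell\le2^{\ell\poly(K)}$, depending only on $K$ and $\ell$, such that whenever $\Delta(\psi,\varphi)\le2^\ell$,
\[
Z_\ell\subseteq T_\ell(\psi):=\{x\in V:\ qx\in M_\ell A_\psi\text{ for some integer }1\le q\le M_\ell\}.
\]
\end{lemma}

\begin{proof}
Write $F^{(\ell)}=F_*\cap F_{\psi_1}\cap\dots\cap F_{\psi_j}$ with $j\le d$ and $\Delta(\psi_i,\varphi)\le2^\ell$. For $X\subseteq\cG_{\eta/2}$, the function $x\mapsto\mu(X\cap(x+\tilde Y_{\psi_i}))$ has integral $\mu(X)\vol(Y_{\psi_i})$. It is supported in $\cG_{2\eta}$, which has measure at most $2$. Starting from $\cG_{\eta/2}$, we can thus intersect successively with a translate of each $\tilde Y_{\psi_i}$, keeping a fraction at least $\beta2^{-\ell-1}$ of the measure each time. Subtracting a point of the final set gives a subset of $\cG_\eta\cap F^{(\ell)}$. This proves the volume bound.

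For the inclusion let $x\in\cG_\eta\cap F_\psi$ and $e=\dim F_\psi$. Choose a basis $y_1,\dots,y_e$ of $F_\psi$ from $\tilde Y_\psi$ whose volume is at least half the supremum. All points of $\tilde Y_\psi$ then have coordinates in $[-2,2]$. So, for an integer $J\ge1$, the union
\[
X=\bigcup_{l\in\{1,\dots,J\}^e}\Big(\tilde Y_\psi+5\sum_il_iy_i\Big)
\]
is disjoint and has measure $J^e\vol(Y_\psi)$.

The $J+1$ sets $X,X+x,\dots,X+Jx$ lie in $\cG_{7dJ\eta}\cap F_\psi$. Applying \eqref{eq:gon} to the balls of radii $7dJ\eta$ and $\eta$ shows that this set has measure at most $2\kappa^2(7dJ)^e$. Take $J=\lceil2\kappa^2(7d)^d2^\ell/\beta\rceil$. By \eqref{eq:Ypsi} two of the sets meet, so $qx\in X-X$ for some $1\le q\le J$. Finally,
\[
\pi(X-X)\subseteq(5dJ+2)Y_\psi\subseteq(10dJ+4)A_\psi ,
\]
so we may take $M_\ell=10dJ+4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
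The cores of $\varphi$ are the distinct sets $Z=Z_\ell$, each paired with the least integer $k\ge1$ such that $\vol(Z)\ge2^{-k}$. Take $P=\poly(K)$ large enough. Part (i) is Lemma~\ref{lem:share}. Part (ii) is Lemma~\ref{lem:marks}, applied to each core and to $B_\eta\subseteq S_\varphi$, which has volume at least $2^{-P}$. Part (iii) is Lemma~\ref{lem:cores}, since $\vol(T_\ell(\psi))\le RM_\ell^{R+1}$ by Lemma~\ref{lem:growth}.
\end{proof}

\section{Tomography without an energy constraint}\label{sec:main}

Fix an enumerated countable dense subset $\cD$ of $\cC_K$, and let $n$ and $P$ be as in Proposition~\ref{prop:geometry}. The next result says that a reference state can be found with $\poly(K)$ bits of advice.

\begin{proposition}[Finding a reference]\label{prop:localise}
There is a random family of $2^{\poly(K)}$ procedures, each measuring $\poly(K)$ copies and chosen without knowledge of the state, with the following property. For every $\psi\in\cD$, with probability at least $0.98$ the family contains a procedure which, with probability at least $0.97$, returns $w\in\cD$ with $\Delta(\psi,w)\le2^{P^2}$.
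\end{proposition}

\subsection{Candidates and their tests}

For $k\ge1$ let $\Xi_k$ be a Poisson point process on $V^n$ of intensity $2^{2Pk}$. Let $\Xi$ be a further one of intensity $2^{2P^2}$, and take all these processes independent. If $\bc\in V^n$ is a mark of order $k$ of some state in $\cD$, let $w_k(\bc)$ be the first such state.

Call $\bb\in\Xi$ a \emph{candidate} if $\varphi_\bb:=w_P(\bb)$ exists and if, for every core $(Z,k)$ of $\varphi_\bb$, the set $\Xi_k\cap\cM_k(\varphi_\bb)\cap Z^n$ is non-empty. To each core assign the point of this set nearest to the origin.

Let $r=2R+1$, and let $h$ be an integer chosen below. The test of a candidate $\bb$ has two parts, run on separate copies. It accepts if both do.

\begin{enumerate}
\item \emph{Region test.} For each core $(Z,k)$ of $\varphi_\bb$, with assigned point $\bc$, take difference samples with reference $w_k(\bc)$. Build $P$ independent regions $U$ with parameters $(\gamma_0,2P^2k)$, and let $U^*(\bc,k)$ be the union of the sets $U-U$. Accept if $\bb\in U^*(\bc,k)^n$ for every core.
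\item \emph{Distance test.} Take $2rh$ difference samples with reference $\varphi_\bb$. Accept if they contain $h$ disjoint $r$-tuples that are related, with parameters $(\gamma_0,P^2)$.
\end{enumerate}

The distance test rejects far candidates with high probability. The region test deals with the infinitely many near ones. Near candidates share a limited number of references, and the data obtained with one reference are compatible with only a limited volume of tuples $\bb$.

\begin{lemma}[Completeness]\label{lem:complete}
Let $\psi\in\cD$. With probability at least $0.99$ over the point processes, there is a candidate $\bb^*$ with $\Delta(\psi,\varphi_{\bb^*})\le2^{P^2}$ whose test accepts $\psi$ with probability at least $0.995$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:geometry}(ii), $\Xi$ has a point $\bb^*$ in $\cM_P(\psi)\cap S_\psi^n$, except with probability at most $\exp(-2^{P^2})$. Since $\psi\in\cD$, the state $\varphi=\varphi_{\bb^*}$ exists, and $\Delta(\psi,\varphi)\le2^{P^2}$ by (i). Given $\Xi$, part (ii) shows that $\bb^*$ fails to be a candidate with probability at most $P\exp(-2^P)$.

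For a core $(Z,k)$, the states $\varphi$ and $w=w_k(\bc)$ share the mark $\bc$. By Lemma~\ref{lem:distance}(a),
\[
\Delta(\psi,w)\le2\cdot2^{P^2}2^{Pk}\le2^{2P^2k}.
\]
By Lemma~\ref{lem:region}(d), $S_\psi\subseteq U^*(\bc,k)$ except with probability at most $0.03^P$. So the region test rejects with probability at most $P\cdot0.03^P<10^{-3}$.

By Lemma~\ref{lem:region}(b) and Markov's inequality, with probability at least $1-4\gamma_0$ at least $rh$ samples of the distance test lie in $A_\psi+A_\varphi$. Any $r$ of these are related, so the distance test then accepts.
\end{proof}

\begin{lemma}[Bounded total acceptance]\label{lem:sum}
There are integers $h=\poly(K)$ and $L=2^{\poly(K)}$ with the following property. For $\psi\in\cC_K$, let $x_\bb$ be the probability that the test of the candidate $\bb$ accepts $\psi$. Then $\E\sum_\bb x_\bb\le L$, where the expectation is over the point processes.
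\end{lemma}

\begin{proof}
The \emph{level} of a candidate $\bb$ is the least integer $\ell\ge1$ with $\Delta(\psi,\varphi_\bb)\le2^\ell$.

Consider the region test of a candidate of level $\ell$. By Proposition~\ref{prop:geometry}(iii), one of its cores has $k\le P\ell$ and an assigned point in $T_\ell(\psi)^n$. So the test accepts with probability at most
\begin{equation}\label{eq:regionbound}
\sum_{k\le P\ell}\ \sum_{\bc\in\Xi_k\cap T_\ell(\psi)^n}\Pr\big[\bb\in U^*(\bc,k)^n\big],
\end{equation}
where we omit the terms for which $w_k(\bc)$ does not exist. The law of the random set $U^*(\bc,k)$ depends only on $\psi$, $\bc$ and $k$, and not on $\bb$ or $\Xi$. By Lemma~\ref{lem:region}(a), its volume is always at most $2^{k\poly(K)}$. We sum \eqref{eq:regionbound} over all $\bb\in\Xi$ and take the expectation, first over $\Xi$ and then over the $\Xi_k$. The result is at most
\[
\sum_{k\le P\ell}2^{2Pk}\,2^{P\ell n}\cdot2^{2P^2}\,2^{nk\poly(K)}\le2^{P'\ell},
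\]
for an integer $P'=\poly(K)$ that does not depend on $h$. We choose $h=P'+1$.

Now consider the distance test, and let $M=2^{P^2}(4r)^{2r}$ be its coefficient bound. Fix an $r$-tuple of samples and a non-zero coefficient vector. Condition on all these samples except one whose coefficient is non-zero. The relation then confines that sample to a set of volume at most $\vol(2A_{\varphi_\bb})\le R$. By Lemma~\ref{lem:distance}(c), this has probability at most $R^2/\Delta(\psi,\varphi_\bb)$. Disjoint tuples are independent. A union bound over the tuples and coefficients shows that, at level $\ell$, the distance test accepts with probability at most
\[
(L_02^{-\ell})^h,\qquad L_0=2R^2(2rh)^r(2M+1)^r=2^{\poly(K)} .
\]
Here we used $\Delta(\psi,\varphi_\bb)>2^{\ell-1}$ for $\ell\ge2$; for $\ell=1$ the bound is trivial.

The two parts act on separate copies, so their acceptance probabilities multiply. Therefore
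\[
\E\sum_\bb x_\bb\le\sum_{\ell\ge1}2^{P'\ell}(L_02^{-\ell})^h=L_0^h=:L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:localise}]
Each test uses $\poly(K)$ copies, because a state has at most $P$ cores and the number of samples in a region does not depend on $k$. Regard all the tests as two-outcome measurements on one register of $\poly(K)$ copies. Dilate each of them to a two-outcome projective measurement using its own ancilla qubit.

Give each candidate an independent uniformly random colour from $\{1,\dots,10^5L\}$. Procedure $j$ applies the tests of colour $j$ to the register one after another, in order of increasing $|\bb|$. It returns $\varphi_\bb$ for the first $\bb$ that is accepted, and fails if there is none.

Let $\bb^*$ be as in Lemma~\ref{lem:complete}, chosen before the colours. By Lemma~\ref{lem:sum}, the sum of the $x_\bb$ over the other candidates of its colour has expectation at most $10^{-5}$. So, with probability at least $0.98$, the candidate $\bb^*$ exists and this sum is at most $10^{-3}$. Only finitely many candidates precede $\bb^*$. By the quantum union bound, the procedure of its colour rejects all of them and accepts $\bb^*$ with probability at least $1-4(0.001+0.005)>0.97$.
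\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $K=4^mt^2$. By \eqref{eq:chiW} it suffices to learn the class $\cC_K$. First let $\psi\in\cD$. Follow each procedure of Proposition~\ref{prop:localise} by the learner of Proposition~\ref{prop:refine}, with $k=P^2$ and accuracy $\eps/40$. This gives $2^{\poly(K)}$ procedures, each using $\poly(K/\eps)$ copies. With probability at least $0.98$, one of them reaches fidelity $1-\eps^2/1600$ with probability at least $0.97\cdot0.95>0.8$. Lemma~\ref{lem:select} then gives accuracy $\eps$ from $\poly(K/\eps)$ copies, with overall probability at least $0.97$.

Averaged over its classical randomness, this learner is a fixed POVM on a fixed number of copies. We assign an arbitrary output to failure. The law of its output is continuous in $\psi$ in total variation, and $\cD$ is dense. So for every $\psi\in\cC_K$ it has accuracy $2\eps$ with probability at least $0.9$.

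To lower the failure probability to $\delta$, repeat it $O(\log(1/\delta))$ times and return an output that lies within trace distance $4\eps$ of more than half of the outputs. This has accuracy $6\eps$. Rescaling $\eps$ proves the first claim.

If $t$ is unknown, run this learner for $t=2^j$, $j=0,1,\dots$, with accuracy $\eps/2$ and failure probability $\delta/2$. After run $j$, estimate the fidelity of $\psi$ with the output to within $\eps^2/4$, with failure probability $\delta2^{-j-2}$, by projecting fresh copies onto it. Stop if the estimate is at least $1-\eps^2/2$. Except with probability $\delta$, we stop no later than the first $j$ with $2^j\ge\|W_\psi\|_1$, and the output has accuracy $\eps$.
\end{proof}

\section{Upper and lower bounds under an energy constraint}\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
It suffices to treat one mode, with the others in the vacuum. Let $u,v$ be unit vectors in the span of the Fock states $\ket0,\dots,\ket J$, with $J\ge1$, and let $W$ be the Wigner function of $|u\rangle\langle v|$. Then $|\alpha|^2W$ is the Wigner function of a fixed linear combination of terms in which $|u\rangle\langle v|$ is multiplied, on the left or right, by two quadratures. Hence $\|(J+|\alpha|^2)W\|_2=O(J)$. Since $\|(J+|\alpha|^2)^{-1}\|_2=\sqrt{\pi/J}$, we get $\|W\|_1\le C_1\sqrt J$ for an absolute constant $C_1\ge1$.

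Let $\theta=3\eps$ and $J=\lfloor(t/(6C_1\theta))^2\rfloor$, which is large if $\eps_0$ is small. Choose $2^{\Omega(J)}$ unit vectors $v$ in the span of $\ket1,\dots,\ket J$ with pairwise overlaps of modulus at most $1/2$, and put
\[
\psi_v=\sqrt{1-\theta^2}\,\ket0+\theta v .
\]
These states satisfy $\|W_{\psi_v}\|_1\le1+3C_1\theta\sqrt J\le t$ and have mean photon number at most $\theta^2J\le t^2$. Their pairwise trace distances are at least $\theta/\sqrt2>2\eps$. So a learner on $N\ge1$ copies identifies $v$ with probability at least $2/3$.

By Markov's inequality, $\psi_v^{\otimes N}$ is within trace distance $0.1$ of a symmetric state in which at most $j=\lfloor100N\theta^2\rfloor$ copies are outside the vacuum. These states lie in a space of dimension $\binom{J+j}{j}$ and are identified with probability at least $1/2$. So this dimension is $2^{\Omega(J)}$, which forces $j=\Omega(J)$. Hence $N=\Omega(J/\theta^2)=\Omega(t^2/\eps^4)$.
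\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Let $\Gamma$ project onto total photon number at most $J=\lceil E/\eps^2\rceil$. It has rank at most $(J+1)^m$, and $\|(1-\Gamma)\psi\|\le\eps$. By \eqref{eq:wigner} and the matrix Hoeffding inequality, $\kb\psi$ is within $O(\eps)$ in operator norm of a matrix
\[
\frac cs\sum_{i=1}^s\pm\,\Gamma\Pi_{\alpha_i}\Gamma,\qquad0\le c\le2^mt,\qquad s=O\big(4^mt^2\eps^{-2}m\log J\big).
\]

Quadratures have norm $O(\sqrt J)$ on the range of $\Gamma$. It follows that $\alpha\mapsto\Gamma\Pi_\alpha\Gamma$ is $O(\sqrt J)$-Lipschitz and has norm $O(\sqrt J/|\alpha|)$. At a further error $O(\eps)$ we may therefore round $c$ to a multiple of $\eps$, and restrict the $\alpha_i$ to a fixed set of size $(2^mtJ/\eps)^{O(m)}$. Pure states that are close in operator norm are close in trace distance. So the class has an $O(\eps)$-net of size $L$, where
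\[
\log L=O\big(sm\log(2^mtE/\eps)\big).
\]

For each pair of net states take the rank-one projector that distinguishes them optimally. These projectors are supported on one finite-dimensional space, whose complement we map to a single extra level. Classical shadows \cite{HKP20} estimate all their expectations to within $\eps$ from $O(\eps^{-2}\log(L/\delta))$ copies. The net state that minimises the largest deviation from these estimates is within trace distance $O(\eps)$ of $\psi$. Rescaling $\eps$ finishes the proof.
\end{proof}

\end{document}
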